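# On Value of Information in Non-Preemptive Status Update Systems with Unknown Descend Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zou, Ozel and Subramaniam evaluated an additive value of information (VoI) under three queuing schemes, none of which uses the deadline or the function by which packet values descend. We determine how far such schemes can be improved, for Poisson arrivals with known statistics and one non-preemptive server. The *guarantee* of a policy is the fraction of the optimal causal VoI that it attains for all descend functions at once. When both the policy and the optimum ignore packet values, the best guarantee at load $\rho$ is exactly $(\min\{\rho,1\}+1/(1+\rho))^{-1}$ for every service distribution. M/M/1/2* attains it for exponential service and $\rho\le1$. When values are observed and independent of service times, the best guarantee is at least $2/3$, and this is tight for every service distribution. When service times depend on values, the tight worst-case constant is $2/(2n+1)$ for $n$ possible values. It is $1/(2+\ln\Delta)$ if service time is an increasing function of value and value per unit service time grows with size by a factor of at most $\Delta$. All the impossibility results hold already for linear descend with an unknown deadline.

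## I. Introduction

A status update is often used by applications whose time scales the transmitter does not know. The same vehicle position report may be stale for collision avoidance long before it is stale for route planning. Zou, Ozel and Subramaniam [1] model such updates as packets whose random initial value descends to zero by a deadline. The receiver adds up the current values of the packets it holds. They allow concave, convex and linear descend, and compute the average VoI of M/GI/1/1, M/GI/1/2 and M/GI/1/2* in the linear case.

These schemes come from the literature on age of information [2]. There, one policy can suit every application: under exponential service, preemptive last generated first served minimizes every non-decreasing functional of the age [3]. For VoI with a non-preemptive server, the requirements conflict. A short deadline calls for a server that is often free, and a long deadline calls for one that is kept busy.

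In this paper, we find the exact cost of this conflict under Poisson arrivals. One policy, which knows the traffic statistics but not the descend function, is compared with the best causal non-preemptive policy for each descend function. Theorem 1 settles the class of value-blind policies, which contains the three schemes, at every load. The answer does not depend on the shape of the service distribution. Theorem 2 gives the constant $2/3$ for observed values that are independent of service times. Theorems 3 and 4 give the exact worst-case constants under dependence, and show that no positive constant covers all dependent systems.

Rewards that fall with delay have a long history in overload control. Doshi and Lipper [4] showed that last come first served (LCFS) is the best non-preemptive work-conserving order for convex rewards. Doshi and Heffes [5] analyzed LCFS with a time-out, which is the discipline we use, with value thresholds added. Shree et al. [6] observe that the best discipline changes with the reward function. Arafa and Yates [7] optimize a non-additive VoI for known decay rates.

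The closest guarantees that we know come from revenue management. The argument of Levi and Radovanović [8] for loss systems gives $1/2$ in the setting of Theorem 2. Bergquist and Elmachtoub [9] bound revenue and congestion together in Markovian queues, using policies tuned to one known congestion cost. The logarithm in Theorem 4 arises as it does for the fare ladders of Ball and Queyranne [10]. Our contribution is to match the bounds forced by extreme deadlines with policies that work at every intermediate deadline and for every descend function.

## II. System Model

Packets arrive at the instants $t_i$ of a Poisson process with rate $\lambda$. Their initial values and service times $(V_i,S_i)$ are i.i.d. pairs of positive random variables with finite means. We write $\rho=\lambda\mathbb E[S]$ and $\bar\rho=\min\{\rho,1\}$.

### A. Value of a Packet

A *descend function* is a non-increasing $f:[0,\infty)\to[0,1]$ with $f(0)=1$ that vanishes from some finite deadline $D$ on. It is common to all packets, and packet $i$ is worth $V_if(x)$ at age $x$. Put $h(x)=\int_x^\infty f(y)\,dy$. For linear descend, $f(x)=(1-x/D)_+$ and $h(x)=(D-x)_+^2/(2D)$.

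Let $W_i$ be the waiting time of packet $i$ before service, with $W_i=\infty$ if it is never served. The packet contributes the area $V_ih(W_i+S_i)$ at the receiver. Hence the average VoI of a policy $\pi$ is

$$J_f(\pi)=\liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{t_i\le T}V_i\,h(W_i+S_i).$$

### B. Policies and Their Guarantees

A policy is causal and non-preemptive, and starts with an empty system. It knows $\lambda$ and the distribution of $(V,S)$. It observes arrivals, initial values and service completions. It may randomize, idle, discard and reorder, and its buffer is unlimited unless stated otherwise.

With $J_f^*=\sup_\pi J_f(\pi)$, the guarantee of $\pi$ and the best guarantee are

$$\alpha(\pi)=\inf_{f:\,J_f^*>0}\frac{J_f(\pi)}{J_f^*},\qquad \alpha^*=\sup_\pi\alpha(\pi).$$

A policy is *value-blind* if it does not observe values. In the *value-blind setting*, both suprema are restricted to such policies.

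The three schemes of [1] are value-blind. M/GI/1/1 has no buffer. M/GI/1/2 and M/GI/1/2* have one buffer slot, which keeps the first and the latest arrival, respectively.

## III. Evaluating the Guarantee for Unobserved Service Times

In this section we take $\mathbb E[S]=1$, so that $\lambda=\rho$, and treat two settings together.

- In the value-blind setting, put $Y_i=1$ and $q(x)=\mathbb E[Vh(x+S)]$.
- When values are observed and independent of service times, put $Y_i=V_i$ and $q(x)=\mathbb E[h(x+S)]$.

In both settings, a service time is independent of everything observed before that service starts, and packet $i$ contributes $\mathbb E[Y_iq(W_i)]$. We call $Y_i$ its weight. The function $q$ is continuous, non-increasing and eventually zero, so

$$q(x)=\int_0^\infty \mathbf 1\{x\le t\}\,|dq(t)|. \tag{1}$$

For $0<u\le\lambda$, the *top-$u$ stream* consists of the packets whose weight passes a threshold chosen to give rate $u$, with ties broken at random. Its weight per unit time is

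$$F(u)=\inf_{y\ge0}\{yu+\lambda\mathbb E(Y-y)_+\}. \tag{2}$$

This formula defines a continuous, concave, non-decreasing function on $[0,\infty)$. It has $F(0)=0$ and is constant for $u\ge\lambda$. Finally, let $R(t)=\mathbb E\min\{S,t\}$.

### A. An Upper Bound for Every Policy

**Lemma 1.** *For every policy there is $U\in[0,1]$ such that, for all $f$,*

$$J_f(\pi)\le\int z_tF(U/z_t)\,|dq(t)|,\qquad z_t=1-U+UR(t). \tag{3}$$

*Moreover, put*

$$B(r)=\max_{0\le U\le1}zF(U/z),\qquad z=1-U+Ur.$$

*Then $J_f(\pi)\le\bar J_f:=\int B(R(t))\,|dq(t)|$, even with $\limsup$ in the definition of $J_f$.*

*Proof.* Let $N_T$ be the expected number of services started in $[0,T]$. By Wald's identity, their expected total length is $N_T$. The part lying after $T$ is at most $\max_{t_i\le T}S_i$. The mean of this maximum is at most $K+\lambda T\,\mathbb E(S-K)_+$ for every $K$, and is therefore $o(T)$. So the expected idle time in $[0,T]$ is $T-N_T+o(T)$. Choose a sequence $T\to\infty$ along which $N_T/T\to U$.

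Fix $t>0$ and consider the packets with $t_i\le T$ and $W_i\le t$. Their expected number is at most $N_{T+t}=N_T+O(1)$. Each arrived either at an idle server or during the last $t$ time units of a service. The length of a service is independent of the arrivals after its start. Using $Y_i\le y+(Y_i-y)_+$, we bound the expected weight of these packets by

$$yN_T+\lambda\mathbb E(Y-y)_+\,\big(T-N_T+N_TR(t)\big)+o(T).$$

Divide by $T$, pass to the limit and minimize over $y$. By (2), the result is $z_tF(U/z_t)$. The weight rate never exceeds $\lambda\mathbb E[Y]$, so (1) and the reverse Fatou lemma give (3). The last assertion follows because every sequence $T\to\infty$ has a subsequence of this kind. ∎

### B. Average VoI for LCFS with a Time-Out

The policy $\pi(u_0,u,\tau)$ works as follows.

1. An idle server takes the next packet of the top-$u_0$ stream.
2. While the server is busy, packets of the top-$u$ stream are stored.
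3. At a completion, the newest stored packet is served if its age is at most $\tau$. Otherwise the buffer is emptied and the server becomes idle.

The *one-slot version* stores only the newest packet. We use it under the condition

$$R(t)\ge1-e^{-t}\quad\text{for all }t\ge0. \tag{4}$$

This is the harmonic new better than used in expectation property. It holds for exponential and deterministic service, and for every distribution with increasing failure rate.

**Lemma 2.** *Let $u_0,u\in(0,\lambda]$ and $0<m\le u/(1+u)$. For some $\tau$, the policy $\pi(u_0,u,\tau)$ is idle a fraction $(1-m)/(u_0+1-m)$ of the time and satisfies $J_f(\pi)\ge\int L(R(t))\,|dq(t)|$ for all $f$, where*

$$L(r)=\frac{(1-m)\dfrac{F(u_0)}{u_0}+\min\Big\{m,\dfrac{ur}{1+ur}\Big\}\dfrac{F(u)}{u}}{1+(1-m)/u_0}. \tag{5}$$

*Under (4), the same holds for the one-slot version, with $\tau=\infty$ allowed.*

*Proof.* Run a clock that advances only while the server is busy. On this clock the completions form a renewal process, and the arrivals to the buffer form an independent Poisson process of rate $u$. The buffer is empty during idle periods, so this clock measures the ages of stored packets correctly.

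Fix $t\le\tau$ and a completion at clock time $x\ge t$. We claim that a packet of age at most $t$ is then stored if and only if, for some $s\le t$, the interval $[x-s,x)$ contains more arrivals than completions. If a packet of age $s$ is stored, every intervening completion took a newer packet, which gives the excess. Conversely, the buffer cannot be flushed within the interval while it holds one of the interval's arrivals. Each completion therefore removes at most one of them, and an excess leaves one stored.

Looking backward from the completion, let $\Gamma_1<\Gamma_2<\cdots$ be the distances to the arrivals and $S_1',S_2',\ldots$ the service times. By the claim, the probability that the $j$th completion finds a packet of age at most $t$ converges, as $j\to\infty$, to

$$G(t)=\mathbb P\big[\Gamma_k\le\min\{t,S_1'+\cdots+S_k'\}\text{ for some }k\big].$$

The function $G$ does not depend on $\tau$. It is continuous, with $G(0)=0$. The pairs $(\Gamma_k,S_k')$ form a marked Poisson process, so the number of $k$ with $\Gamma_k\le\min\{t,S_k'\}$ is Poisson with mean $uR(t)$. Writing $r=R(t)$, we get for $t>0$

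$$G(t)\ge1-e^{-ur}>\frac{ur}{1+ur}.$$

Since $1-e^{-u}>m$, we can choose a finite $\tau$ with $G(\tau)=m$.

In the long run, a fraction $1-m$ of the services start from an idle server. These have zero wait and mean weight $F(u_0)/u_0$, and each follows an idle period of mean $1/u_0$. For any $t$, a further fraction $\min\{m,G(t)\}$ start from the buffer with wait at most $t$. These have mean weight $F(u)/u$, since weights within a stream do not affect the decisions. The busy cycles are i.i.d., so the renewal reward theorem and (1) give both assertions.

In the one-slot version, $G(t)$ is replaced by $\mathbb P[\Gamma_1\le\min\{t,S_1'\}]$. Under (4), this probability is

$$\int_0^tue^{-us}\,dR(s)\ge\int_0^ru(1-y)^u\,dy=\frac{u\,(1-(1-r)^{1+u})}{1+u}\ge\frac{ur}{1+ur}.$$

The last step uses $(1-r)^u\le e^{-ur}\le1/(1+ur)$. Hence some $\tau\le\infty$ gives probability $m$, and the rest of the proof is unchanged. ∎

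### C. Guarantee for Value-Blind Policies

**Theorem 1.** *In the value-blind setting, for every joint distribution of $(V,S)$,*

$$\alpha^*=c(\rho):=\Big(\bar\rho+\frac1{1+\rho}\Big)^{-1}.$$

*LCFS with a time-out attains this guarantee, and one slot suffices under (4). For exponential service and $\rho\le1$, M/M/1/2\* attains it.*

*Proof.* Here $F(u)=\min\{u,\rho\}$, so the integrand in (3) is $\min\{U,\rho z_t\}$.

For the upper bound, first take linear descend with $D=\operatorname{ess\,inf}S+\epsilon$. Then $q(0)>0$ and $q(\epsilon)=0$, so $J_f(\pi)\le q(0)\rho(1-U+\epsilon)$. M/GI/1/1 earns $q(0)\rho/(1+\rho)$. Letting $\epsilon\to0$ gives

$$\alpha(\pi)\le(1+\rho)(1-U). \tag{6}$$

Next take linear descend with $D\to\infty$, so that $q(x)/q(0)\to1$ for every $x$. Randomly thinning the arrivals to any rate below $\bar\rho$ gives a stable first come first served (FCFS) queue. Hence $\liminf_D J_f^*/q(0)\ge\bar\rho$. Since $J_f(\pi)\le q(0)U$,

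$$\bar\rho\,\alpha(\pi)\le U. \tag{7}$$

Together, (6) and (7) give $\alpha(\pi)\le c(\rho)$.

For the lower bound, maximizing over $U$ gives

$$B(r)=\min\Big\{1,\frac{\rho}{1+\rho(1-r)}\Big\}. \tag{8}$$

Put $r_0=\min\{1,1/\rho\}$. Then $B$ is convex on $[0,r_0]$ and equals $\bar\rho$ on $[r_0,1]$.

Apply Lemma 2 with $u_0=u=\rho$ and $m=\bar\rho/(1+\rho)$. The function $L$ is concave and non-decreasing. At $r_0$, the minimum in (5) equals $m$, because $\rho r_0/(1+\rho r_0)=\bar\rho/(1+\bar\rho)\ge m$. Substitution gives

$$L(0)=\frac{\rho(1-m)}{\rho+1-m}=c(\rho)B(0),\qquad L(r_0)=\frac{\rho}{\rho+1-m}=c(\rho)B(r_0). \tag{9}$$

The concave function $L-c(\rho)B$ vanishes at both ends of $[0,r_0]$, so it is nonnegative there. It is also nonnegative on $[r_0,1]$, where $B$ is constant. Thus $J_f(\pi)\ge c(\rho)\bar J_f$ for every $f$.

For exponential service, the one-slot version with $\tau=\infty$ has $m=\rho/(1+\rho)$. This policy is M/M/1/2*, and $m$ has the required value when $\rho\le1$. ∎

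### D. Guarantee for Independent Value and Service Time

The minimum of $c(\rho)$ is $2/3$, at $\rho=1$. We now show that this constant survives when the competing policies may select and prioritize packets by value.

**Theorem 2.** *Suppose that values are observed and independent of service times. For every arrival rate and all value and service distributions, some $\pi(u_0,u,\tau)$ has guarantee at least $2/3$. One slot suffices under (4). For every service distribution, constant values and $\rho=1$ give $\alpha^*=2/3$.*

*Proof.* The last assertion follows from Theorem 1, since constant values carry no information. For the others, it suffices to choose the parameters of Lemma 2 so that $L\ge\frac23B$.

Scale the values so that $\max_uF(u)/(1+u)=1$, and let $u^*\in(0,\lambda]$ attain the maximum. Then $F(u)\le1+u$ for all $u$.

*Case 1: $u^*>1$.* Put $\kappa=F(u^*)/u^*=1+1/u^*$. Choose $u_0=u^*$, $u=1$ and $m=\kappa/(\kappa+2)<1/2$. Then $(1-m)\kappa=2m$, and the denominator of (5) is $3m$. Hence

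$$L(r)=\frac23+\frac{F(1)}3\min\Big\{1,\frac r{m(1+r)}\Big\}\ge\frac23\Big(1+\frac{rF(1)}{1+r}\Big).$$

On the other side, $zF(U/z)\le z+U\le1+r$. Concavity and $z\le1$ also give $zF(U/z)\le F(U)\le F(1)$. Averaging these two bounds with weights $1/(1+r)$ and $r/(1+r)$ yields $B(r)\le1+rF(1)/(1+r)$.

*Case 2: $u^*\le1$.* Let $w$ be the largest number in $[u^*,\bar\rho]$ satisfying

$$F(w)\ge\tfrac23(1+w+w^2). \tag{10}$$

It exists because $u^*$ satisfies (10). Choose $u_0=u=w$ and $m=w/(1+w)$. The minimum in (5) is at least $wr/(1+w)$, so

$$L(r)\ge F(w)\frac{1+wr}{1+w+w^2}\ge\frac23(1+wr).$$

It remains to prove $B(r)\le1+wr$. With $x=U/z$, we have

$$zF(U/z)=\frac{F(x)}{1+(1-r)x}.$$

The right side is non-increasing for $x\ge\lambda$, so we may assume $x\le\lambda$. If $x\le w$, it is at most

$$\frac{1+x}{1+(1-r)x}\le1+rx\le1+wr.$$

Suppose that $w<x\le\lambda$. We claim that $F(x)\le1+wx$. This is clear if $w=1$. Otherwise $w<\bar\rho$, so (10) is an equality by the maximality of $w$. Therefore

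$$F(w)=1+w^2-\tfrac13(1-w)^2\le1+w^2.$$

The concave function $y\mapsto F(y)-1-wy$ is positive at $u^*$ and nonpositive at $w$. It is therefore nonpositive at $x$, which proves the claim. Finally,

$$zF(x)\le z+wU=(1-U)+U(r+w)\le1+wr,$$

because $(1-r)(1-w)\ge0$. ∎

## IV. Evaluating the Guarantee for Value-Dependent Service Times

In this section values are observed and carry information about service times. Different deadlines now favor different packets, and these compete for the server.

### A. Classes with Separated Sizes

Both impossibility results use the following construction.

**Lemma 3.** *For every $\epsilon\in(0,1)$ there is $M\ge2$ with the following property. Let classes $i=1,\ldots,n$ have deterministic service times with $s_{i+1}\ge Ms_i$, distinct values $\eta_is_i$, and loads $\rho_i$. For every policy there are $U_0,\ldots,U_n\ge0$, summing to one, such that*

$$\alpha(\pi)\le(1+\rho_1)U_0, \tag{11}$$

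$$(1-\epsilon)\,\eta_i\,\alpha(\pi)\le\sum_{j=1}^i\eta_jU_j\quad\text{whenever }\rho_i=1. \tag{12}$$

*Proof.* Along a common sequence $T\to\infty$, let $U_0$ be the limiting expected fraction of idle time, and let $U_i$ be the fraction spent on class $i$.

Take linear descend with $D=s_1+\delta$, where $0<\delta<s_1$. Only class 1 packets that wait less than $\delta$ contribute. They must arrive during idle time or during the last $\delta$ time units of a service. The latter intervals cover at most a fraction $\lambda\delta$ of the time in expectation. Hence

$$J_f(\pi)\le\rho_1\eta_1h(s_1)(U_0+\lambda\delta).$$

M/GI/1/1 restricted to class 1 earns $\rho_1\eta_1h(s_1)/(1+\rho_1)$. Letting $\delta\to0$ proves (11).

Now let $\rho_i=1$ and take linear descend with $D=Ms_i$. Classes above $i$ contribute nothing, so $J_f(\pi)\le h(0)\sum_{j=1}^i\eta_jU_j$. FCFS on class $i$, thinned to load $1-\epsilon/2$, earns

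$$h(0)\,\eta_i\,(1-\epsilon/2)\,\mathbb E(1-X/M)_+^2.$$

Here $X$ is the stationary sojourn time of an M/D/1 queue with unit service time and that load. For $M$ large enough, depending only on $\epsilon$, this is at least $(1-\epsilon)h(0)\eta_i$. This proves (12). ∎

### B. Guarantee for $n$ Initial Values

**Theorem 3.** *If $V$ takes at most $n$ values, each with an arbitrary service distribution, then*

$$\alpha^*\ge\frac2{2n+1}.$$

*The constant is best possible. This remains so if $S=g(V)$ for any fixed increasing unbounded $g$ with $g(v)/v\to0$ as $v\to\infty$, such as $g(v)=\ln(1+v)$.*

*Proof.* We may assume that there are exactly $n$ values. Number the classes so that $\rho_1$ is the smallest load, and let $\bar J_{f,i}$ be the bound of Lemma 1 for class $i$ alone. A policy for that single-class system can simulate the other classes and idle during their services. The $\limsup$ form of Lemma 1 therefore gives $J_f^*\le\sum_i\bar J_{f,i}$.

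Let $\pi_i$ be the policy of Theorem 1 for class $i$ alone. By Lemma 2 and (9), it is idle a fraction $c(\rho_i)/(1+\rho_i)$ of the time and busy a fraction $c(\rho_i)\bar\rho_i$. Per unit of idle time, it thus generates busy time $(1+\rho_i)\bar\rho_i$ and earns at least $(1+\rho_i)\bar J_{f,i}$.

We combine these policies so that they share their idle time. An idle server admits a class $i$ arrival with probability $(1+\rho_1)/(1+\rho_i)$. It then runs one busy period of $\pi_i$, discarding all other classes. By the renewal reward theorem,

$$J_f(\pi)\ge\frac{\sum_i\bar J_{f,i}}{\frac1{1+\rho_1}+\sum_i\bar\rho_i}. \tag{13}$$

Since $\bar\rho_1+1/(1+\rho_1)\le3/2$, the denominator is at most $n+1/2$.

For the converse, choose values $v_1<\cdots<v_n$ such that $s_i=g(v_i)$ and $\eta_i=v_i/s_i$ satisfy $s_{i+1}\ge Ms_i$ and $\eta_{i+1}\ge\eta_i/\epsilon$. Give every class load one. Lemma 3 yields $\alpha(\pi)/2\le U_0$, and $(1-\epsilon)\alpha(\pi)\le U_i+\epsilon$ for each $i$. Summing, we get

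$$\alpha(\pi)\big(\tfrac12+n(1-\epsilon)\big)\le1+n\epsilon.$$

Now let $\epsilon\to0$. ∎

### C. Guarantee for a General Function $g$

Let $S=g(V)$ with $g$ strictly increasing, as in [1]. A packet of size $s$ carries value $\eta(s)=g^{-1}(s)/s$ per unit service time. Define

$$\Delta=\sup_{s\le s'}\frac{\eta(s')}{\eta(s)},$$

where $s$ and $s'$ range over the possible sizes. For example, $\Delta=1$ for every convex $g$ with $g(0)=0$.

**Theorem 4.** *If $\Delta<\infty$, then M/GI/1/1 with a suitable value-dependent admission probability has*

$$\alpha(\pi)\ge\frac1{1+\min\{\rho,\,1+\ln\Delta\}}\ge\frac1{2+\ln\Delta}.$$

*For every $\Delta\ge1$, the infimum of $\alpha^*$ over systems with that $\Delta$ equals $1/(2+\ln\Delta)$.*

*Proof.* Let $\nu(ds)=\lambda s\,\mathbb P[S\in ds]$ be the offered load by size. Packets that arrive by time $T$ and contribute value are completed by time $T+D$. Ignoring their waiting times, we obtain

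$$J_f^*\le\sup\Big\{\int\eta h\,d\mu:\ 0\le\mu\le\nu,\ \int d\mu\le1\Big\}. \tag{14}$$

Put $\eta_0(s)=\inf_{s'\le s}\eta(s')$ and $b=\eta/\eta_0$. Then $\eta_0$ is non-increasing and $1\le b\le\Delta$.

For $0<x\le\Delta$, consider the sizes with $b(s)\ge x$. Let $a_x(s)\in[0,1]$ select the shortest of them up to total load one, or all of them if their load is smaller. Since $\eta_0h$ is nonnegative and non-increasing, every $\mu$ in (14) satisfies

$$\int_{b\ge x}\eta_0h\,d\mu\le\int\eta_0h\,a_x\,d\nu.$$

Integrating over $x$ gives $J_f^*\le\int\eta h\,a\,d\nu$, where

$$a(s)=\frac1{b(s)}\int_0^\Delta a_x(s)\,dx.$$

The function $a$ does not depend on $f$. Since $a_x(s)=0$ for $x>b(s)$, we have $0\le a\le1$ and

$$\int a\,d\nu\le\int_0^\Delta\frac{dx}{\max\{1,x\}}=1+\ln\Delta.$$

Also $\int a\,d\nu\le\rho$. M/GI/1/1 with admission probability $a(s)$ earns $\int\eta h\,a\,d\nu\big/\big(1+\int a\,d\nu\big)$. This proves the lower bound.

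For the converse, apply Lemma 3 with $n=k+2$. Let $\rho_1=\epsilon$ and $\eta_1=1$. For $i\ge2$, let $\rho_i=1$ and $\eta_i=\Delta^{(i-2)/k}$. Values increase with size, so these classes come from a strictly increasing $g$, and they have the given $\Delta$.

Put $A_i=\sum_{j=1}^i\eta_jU_j$. Summation by parts and (12) give

$$1-U_0=\frac{A_n}{\eta_n}+\sum_{i=2}^{n-1}A_i\Big(\frac1{\eta_i}-\frac1{\eta_{i+1}}\Big)\ge(1-\epsilon)\,\alpha(\pi)\big(1+k(1-\Delta^{-1/k})\big).$$

By (11), $U_0\ge\alpha(\pi)/(1+\epsilon)$. Add the two inequalities, and let $\epsilon\to0$ and $k\to\infty$. ∎

## V. Numerical Results

In this section, we evaluate our formulas for the three value distributions studied in [1].

### A. Uniformly Distributed Initial Value

Let $V$ be uniform on $[0,V_{max}]$ and $g(v)=\ln(1+v)$. Then $\Delta=V_{max}/\ln(1+V_{max})$. For $V_{max}=10$, Theorem 4 guarantees more than $0.29$ at every arrival rate. Appendix A shows that, at high arrival rates, no policy guarantees more than $O(1/\ln V_{max})$. The logarithmic loss is therefore unavoidable in this example.

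### B. Exponentially Distributed Initial Value

Let $V$ be exponential and $g(v)=v$. The table lists the exact guarantees in the value-blind setting, rounded to three decimals. The expressions for the three schemes are derived in Appendix B.

| Load $\rho$ | 0.5 | 1 | 1.5 | 2 | 4 |
|---|---|---|---|---|---|
| M/M/1/1 | 0.667 | 0.500 | 0.600 | 0.667 | 0.800 |
| M/M/1/2 and M/M/1/2* | 0.857 | 0.667 | 0.526 | 0.429 | 0.238 |
| Best possible, $c(\rho)$ | 0.857 | 0.667 | 0.714 | 0.750 | 0.833 |

For $\rho\le1$, no value-blind policy has a better guarantee than the one-slot schemes. For $\rho>1$, M/M/1/2* with a time-out is optimal and strictly improves on all three.

The answer changes once policies may observe values. Appendix B shows that then $\alpha^*=1/(1+\bar\rho)$. For $\rho\le1$, this is attained by plain M/M/1/1.

### C. Binary Distributed Initial Value

With two values, (13) guarantees at least $2/5$ for any two service distributions, and Theorem 3 shows that no larger constant holds in general. If the two classes share a service distribution, Theorem 2 raises the constant to $2/3$.

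## VI. Conclusion

We determined how much VoI a non-preemptive transmitter with Poisson arrivals can guarantee without knowing the descend function. In the value-blind setting, the answer depends only on the load, and LCFS with a time-out attains it. With observed values, two thirds of the optimum is always available when service times are independent of values. Under dependence, the guarantee can be arbitrarily small, with the exact worst-case rates given by Theorems 3 and 4. Our upper bounds use both very short and very long deadlines. We leave open the best guarantee when the deadline is known to lie in a given range, and when preemption is allowed.

## Appendix

### A. Guarantee for Uniformly Distributed Value

Put $\ell=\lfloor\ln(1+V_{max})\rfloor$ and assume $\ell\ge2$. Here

$$\eta(s)=\frac{e^s-1}s=\int_0^1e^{sy}\,dy,$$

so the logarithmic derivative of $\eta$ lies in $[1/2,1]$.

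For $j=2,\ldots,\ell$, let $f_j$ be linear descend with $D=j$. Restricting M/GI/1/1 to sizes near $j-1$ shows that $\liminf_{\lambda\to\infty}J_{f_j}^*\ge\eta(j-1)/(2j)$.

Consider the sum $\sum_j2jJ_{f_j}(\pi)/\eta(j-1)$. A unit of server time spent on size $s$ contributes at most

$$\sum_{j>s}\frac{\eta(s)}{\eta(j-1)}(j-s)^2\le\sum_{j>s}(j-s)^2e^{1-(j-s)/2}\le e(16+16e^{-2})<50.$$

The middle step bounds a unimodal sum by its integral plus its maximum. It follows that

$$\limsup_{\lambda\to\infty}\alpha^*\le\frac{50}{\ell-1}.$$

### B. Guarantee for Exponentially Distributed Value

We first consider the value-blind setting, with $\mathbb E[S]=1$. M/M/1/1 serves packets without waiting at rate $U=\rho/(1+\rho)$. By (7) and $B\le\bar\rho$, its guarantee is exactly $\rho/((1+\rho)\bar\rho)$.

M/M/1/2 serves packets with wait at most $t$ at rate

$$\frac{\rho(1+\rho r)}{1+\rho+\rho^2},\qquad r=R(t)=1-e^{-t}.$$

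By (5) with $u_0=u=\rho$ and $m=\rho/(1+\rho)$, M/M/1/2* has $L(r)$ at least this large. Since $(1+\rho r)(1+\rho(1-r))\ge1+\rho$, comparison with (8) shows that both schemes guarantee $(1+\rho)/(1+\rho+\rho^2)$. Both have $1-U=1/(1+\rho+\rho^2)$, so (6) shows that this value is exact.

Now let policies observe values. Theorem 4 with $\Delta=1$ gives $\alpha^*\ge1/(1+\bar\rho)$, and its admission probability is $a\equiv1$ when $\rho\le1$.

For the converse, let $U$ be a limit point of the expected busy fraction of a policy. Under linear descend with $D=\epsilon$, the argument for (11) gives

$$J_f(\pi)\le\lambda\mathbb E[Vh(S)]\,(1-U+\lambda\epsilon).$$

M/GI/1/1 restricted to sizes below $\epsilon$ earns at least $\lambda\mathbb E[Vh(S)]/(1+\lambda\epsilon)$. Hence $\alpha(\pi)\le1-U$.

Since $V=S$, we also have $J_f(\pi)\le h(0)U$. As $D\to\infty$, thinned FCFS gives $\liminf J_f^*/h(0)\ge\bar\rho$. Hence $\bar\rho\,\alpha(\pi)\le U$. Adding the two bounds yields $\alpha(\pi)\le1/(1+\bar\rho)$.

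## References

[1] P. Zou, O. Ozel, and S. Subramaniam. On age and value of information in status update systems. arXiv:2003.14069, 2020.

[2] M. Costa, M. Codreanu, and A. Ephremides. On the age of information in status update systems with packet management. *IEEE Transactions on Information Theory*, 62(4):1897–1910, 2016.

[3] A. M. Bedewy, Y. Sun, and N. B. Shroff. Minimizing the age of information through queues. *IEEE Transactions on Information Theory*, 65(8), 2019.

[4] B. T. Doshi and E. H. Lipper. Comparisons of service disciplines in a queueing system with delay dependent customer behaviour. In *Applied Probability–Computer Science: The Interface*, vol. II. Birkhäuser, 1982.

[5] B. T. Doshi and H. Heffes. Overload performance of several processor queueing disciplines for the M/M/1 queue. *IEEE Transactions on Communications*, 34(6), 1986.

[6] Sushmitha Shree S, A. Mandal, A. Chatterjee, and K. Jagannathan. Towards maximizing nonlinear delay sensitive rewards in queuing systems. arXiv:2211.00367, 2022.

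[7] A. Arafa and R. D. Yates. Age and value of information optimization for systems with multi-class updates. arXiv:2408.12589, 2024.

[8] R. Levi and A. Radovanović. Provably near-optimal LP-based policies for revenue management in systems with reusable resources. *Operations Research*, 58(2), 2010.

[9] J. Bergquist and A. N. Elmachtoub. Static pricing guarantees for queueing systems. arXiv:2305.09168, 2023.

[10] M. O. Ball and M. Queyranne. Toward robust revenue management: Competitive analysis of online booking. *Operations Research*, 57(4), 2009.
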